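\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\pazl{\textsc{pazl}\xspace}
\newcommand\sd{\mathbin{\triangle}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}

\title{Bufferless Periodic Scheduling Near Full Load:\\ Fragmentation in Two-Stage Networks and\\ a Square-Root Law for Stars with Few Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cloud-RAN fronthaul, periodic datagrams should cross shared links without ever being buffered. At high load such a sending scheme may not exist. Barth, Guiraud and Strozecki suggested splitting datagrams as a way to reduce latency further. We bound the amount of splitting needed to remove buffering entirely.

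Consider a star routed network with $n$ routes, arbitrary delays, arbitrary datagram sizes and load at most $1-\eps$, in continuous time. We prove that it has a bufferless scheme with $O(n^2/\eps)$ fragments per period. The dependence on $\eps$ is optimal. A bound of $O(n^3/\eps)$ holds for every network with two stages of contention points, whereas some networks with three stages need $(cn^2\eps)^{1-n/2}/8$ fragments for small $\eps$, with $c$ a constant.

We derive a square-root law for stars in which datagrams cannot be split. If $n$ routes carry datagrams of size $\tau$ and have at most $k$ distinct delays, every period $P\geq(\sqrt n+30k)^2\tau$ admits a bufferless scheme. Conversely, for $\tau\geq2$, two distinct delays can force an idle time of order $\sqrt n\,\tau$. The worst-case idle time is thus $\Theta(\sqrt n\,\tau)$ for every fixed $k\geq2$. The upper bounds are proved topologically and do not come with a polynomial-time algorithm.
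\end{abstract}

\section{Introduction}

In a Cloud Radio Access Network, each antenna sends a datagram to a distant processing unit once per period and receives an answer. The round trip has a strict deadline, so any time spent in a buffer shortens the distance that the network can cover. Barth, Guiraud and Strozecki~\cite{BGS} proposed to choose the emission times so that datagrams never meet on a shared link. Deciding whether this can be done with no buffer at all is their problem \pazl. Their main topology is the star routed network. There, every route crosses the same two contention points, and the time between the two crossings, its \emph{delay}, depends on the route.

The basic question is how much capacity one must give up to have no buffering. The experiments of~\cite{BGS} show that, with eight long routes, \pazl can have no solution once the load exceeds $0.8$. That article then turns to buffers. It leaves open another remedy, \emph{preemption}, in which a datagram is sent in several fragments. It also leaves open the case of datagrams of different sizes.

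With enough fragments, any load below one is feasible on a star. If every delay is very close to a multiple of $P/q$, where $P$ is the period, one cuts each datagram into $q$ equal parts and repeats one short pattern $q$ times. Dirichlet's theorem provides such a $q$, but at load $1-\eps$ the bound on $q$ is a power of $1/\eps$ whose exponent grows with the number of routes. Every fragment costs a header and an entry in the switch tables, so their number is the quantity to control. We prove that the right exponent is one, however many routes there are.

\subsection*{Related works}

For a star with datagrams of a common size $\tau$, it is proved in~\cite{BGS} that \pazl has a solution when the load is below $1/3$. The Shortest-Longest policy of the same article succeeds when the idle time is at least the difference between the extreme delays. Guiraud and Strozecki~\cite{GS} raise the first bound to $2/5$ when there are enough routes.

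The case $\tau=1$ is governed by a theorem of M.~Hall~\cite{Hall}: any sequence of $P$ elements of $\mathbb Z/P\mathbb Z$ with sum zero is the difference of two permutations of $\mathbb Z/P\mathbb Z$. One idle tic is therefore enough when $\tau=1$. Larger sizes reduce to this case at the price of a factor two in the load~\cite{GS}. Related packings of translates are obtained by algebraic and topological methods in~\cite{KP}. Two-stage networks with $\tau=1$ correspond to the edge colorings with delays of Haxell, Wilfong and Winkler, see~\cite{AA,Geo}. None of these works addresses the number of fragments.

When all travel times are zero, fragmenting on a two-stage network is preemptive open shop scheduling. Load one is then feasible with a number of fragments that depends on the number of routes only~\cite{GoSa}. Proposition~\ref{prop:two} shows that this fails with delays.

Our proof borrows several ideas. Topology is a classical way to reach prescribed measures with few cuts, as in necklace splitting~\cite{Alon}. Pushing a low-dimensional family out of high-dimensional cells is the argument behind cellular approximation~\cite{Hatcher} and the Federer--Fleming deformation theorem~\cite{FF}. We use it as a version with parameters of the compaction of assignments in~\cite{BGS}. The functional of Section~\ref{sec:headers} is the one-dimensional total variation $L^1$ functional of image processing~\cite{CE}.

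\subsection*{Contributions}

Our main result is Theorem~\ref{th:main}. Every two-stage network with $n$ routes and load at most $1-\eps$ has a bufferless assignment with $O(\nu n^2/\eps)$ fragments, in continuous time. Here $\nu\leq n$ is the largest number of pairwise disjoint routes, and $\nu=1$ for a star. Sizes and travel times are arbitrary. The factor $1/\eps$ is necessary for two routes already (Proposition~\ref{prop:two}). With three stages, no bound polynomial in $n$ and $1/\eps$ holds, even among feasible instances (Theorem~\ref{th:three}).

We then return to \pazl on stars. When the sizes are at most $\tau$ and the delays form $k$ groups of width at most $\tau$, load $1-30k\sqrt{\tau/P}$ is always feasible \emph{without} fragmentation (Theorem~\ref{th:pazl}). Such groups appear when the processing units are located in a few data centers. For fixed $k\geq 2$ and $\tau\geq2$ the square root is optimal, even if each datagram may wait for a quarter of its size (Theorem~\ref{th:sqrt}). In particular, the constant idle time given by Hall's theorem is special to $\tau=1$. We do not determine the idle time needed when the number of groups is unrestricted.

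\subsection*{Outline}

Section~\ref{sec:model} extends the model of~\cite{BGS} to fragments and unequal sizes. Section~\ref{sec:lower} contains the lower bounds. The main theorem is proved in Section~\ref{sec:main} and applied to \pazl in Section~\ref{sec:pazl}.

\section{Modeling of the Problem}\label{sec:model}

\subsection{Routes and Contention Points}

A \textbf{routed network} has $n$ routes, each of which goes through one or more \textbf{contention points}. We write $u\in r$ when the route $r$ goes through $u$. The time needed to reach $u$ from the source of $r$ is $\lambda(r,u)$. In each period of length $P$, the route $r$ carries a datagram of \textbf{size} $\tau_r>0$. The \textbf{load} of $u$ is $\sum_{r\ni u}\tau_r/P$, and the load of the network is the largest load of a contention point.

\begin{definition}
A network has $s$ \textbf{stages} if its contention points can be partitioned into $s$ classes so that each route has at most one contention point in each class. We denote by $\nu$ the largest number of routes no two of which share a contention point.
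\end{definition}

A \textbf{star routed network}, or star, has two contention points $c_1$ and $c_2$, which belong to all routes. It has two stages and $\nu=1$. Shifting the clock of each source, we may assume $\lambda(r,c_1)=0$. The \textbf{delay} of $r$ is then $d_r=\lambda(r,c_2)$. A fronthaul with several shared uplinks and downlinks, where each route uses one of each, also has two stages.

\subsection{Fragmented Assignments}

Time is the circle $\mathbb R/P\mathbb Z$. All sets of times are finite unions of arcs $[a,b)$. The length of such a set $X$ is $|X|$, its \textbf{fragments} are its connected components, and $X\sd Y$ is the symmetric difference.

\begin{definition}
A family of sets of times $(A_r)$, one for each route, is \textbf{collision-free} if, for each contention point $u$, the sets $A_r+\lambda(r,u)$ with $u\in r$ are pairwise disjoint. It is a \textbf{fragmented assignment} if moreover $|A_r|=\tau_r$ for all $r$.
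\end{definition}

The set $A_r$ is the set of times at which the source of $r$ emits. Each fragment is treated as a message of its own: it has the travel times of its route and never waits. The problem \pazl of~\cite{BGS}, extended to unequal sizes, is the case of one fragment per route in discrete time.

\bigskip
\noindent\textbf{Periodic Assignment with Zero Latency} (\pazl)

\noindent\textbf{Input:} A routed network with integer period, sizes and travel times.

\noindent\textbf{Question:} Are there integer offsets $o_r$ such that the arcs $[o_r,o_r+\tau_r)$ are collision-free?
\bigskip

\begin{example}
Consider a star with $P=10$ and two routes of size $3$, with delays $0$ and $5$. Both $o_1-o_0$ and $o_1-o_0+5$ would have to lie in $[3,7]$ modulo $10$, so \pazl has no solution. The sets $A_0=[0,1.5)\cup[5,6.5)$ and $A_1=A_0+2.5$ form a fragmented assignment with four fragments.
\end{example}

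\section{Obstructions to Bufferless Assignments}\label{sec:lower}

The first two lower bounds have the same cause. When both contention points of a star are almost always busy, the amount of data traveling between them is almost constant. Routes with different delays must then alternate throughout the period.

\begin{proposition}\label{prop:two}
Let $0<\eps\leq1/4$ and consider the star with two routes of delays $0$ and $3\eps P$. If $(A_0,A_1)$ is collision-free and both sets have length at least $(1-\eps)P/2$, then $A_1$ has at least $1/(8\eps)$ fragments.
\end{proposition}

\begin{proof}
Take $P=1$ and $D=3\eps$. Both $A_1$ and $A_1+D$ lie in the complement of $A_0$, whose length is at most $(1+\eps)/2$. Hence $|A_1\setminus(A_1+D)|\leq\eps$ and $3/8\leq|A_1|\leq5/8$.

The function $g(t)=|A_1\cap[t-D,t)|$ has derivative $\one_{A_1}-\one_{A_1+D}$ almost everywhere, so two of its values differ by at most $\eps$. Its mean is $D|A_1|$. Thus $g\leq5D/8+D/3<D$ everywhere. Every fragment of $A_1$ is therefore shorter than $D$, and there are at least $3/(8D)$ of them.
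\end{proof}

When datagrams cannot be split, each alternation can be made to waste a fraction of a datagram. In the next statement, a waiting time $w_r$ replaces the delay $d_r$ by $d_r+w_r$.

\begin{theorem}\label{th:sqrt}
Let $\tau\geq2$ be an integer and let $n\geq10^4$ be even. There is a star with $n$ routes of size $\tau$ and two distinct delays on which \pazl has no solution for any period $P<(n+\sqrt n/50)\tau$. This remains true if each route may be given a waiting time of at most $\tau/4$.
\end{theorem}

\begin{proof}
We measure time in units of $\tau$. Let $D\in[\sqrt n,\sqrt n+1)$ have fractional part $\lfloor\tau/2\rfloor/\tau$, which lies in $[1/3,1/2]$. Half of the routes are \emph{short}, with delay $0$, and the others are \emph{long}, with delay $D$. Suppose that there is a solution of period $P=n+s$, with $0\leq s<\sqrt n/50$, and repeat it along the real line.

Each contention point is idle for a time $s$ per period. So in an interval $(t,t']$ of length $\ell\leq P$, between $\ell-s-1$ and $\ell+1$ datagrams enter it. Let $G(t)$ be the number of datagrams that have entered $c_1$ but not $c_2$ by time $t$. It follows that two values of $G$ differ by at most $s+2$.

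Let $L(t)$ be the number of long datagrams entering $c_1$ during $(t-D,t]$. They are all counted by $G(t)$. Any other datagram counted by $G(t)$ enters $c_2$ during $(t,t+1/4]$, so $L\leq G\leq L+1$. Two values of $L$ thus differ by at most $s+3$. The mean of $L$ is $nD/(2P)$, which lies in $[D/3,D/2]$. Hence, during any interval $(t-D,t]$, the numbers of long and of short datagrams entering $c_1$ are respectively at least
\[
D/3-s-3>0\qquad\text{and}\qquad (D-s-1)-(D/2+s+3)>0 .
\]

Fix $t$. Choose a long datagram entering $c_1$ at $x\in(t,t+D]$, and a short one entering $c_1$ at $z\in(x,x+D]$. They enter $c_2$ at $x'=x+D+w$ and $z'=z+w'$, with $w,w'\in[0,1/4]$. We have $z'\leq x'+1/4$ and $|z'-x'|\geq1$, so $z'<x'$. The interval $[x,z)$ in $c_1$ and the interval $[z',x')$ in $c_2$ consist of whole datagrams and idle time. Their total length is $D+w-w'$, whose fractional part is at least $1/12$. So $c_1$ and $c_2$ together are idle for a time at least $1/12$ during $(t,t+2D+1]$.

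Since $2D+1\leq2.03\sqrt n$, a period contains at least $\sqrt n/2.03-1\geq0.48\sqrt n$ disjoint such windows. Hence $2s\geq0.04\sqrt n$, a contradiction.
\end{proof}

With three stages, one route can be forced to be almost invariant under many translations at once.

\begin{theorem}\label{th:three}
Let $n\geq4$ be even and let $0<\eps\leq1/(4n^2)$. There is a three-stage network with $n$ routes and load $1-\eps$ that has fragmented assignments, all of them with at least
\[
\frac18\left\lfloor\frac1{2n^2\eps}\right\rfloor^{n/2-1}
\]
fragments.
\end{theorem}

\begin{proof}
Let $P=1$, $j=n/2-1$ and $q=\lfloor1/(2n^2\eps)\rfloor$. The routes are $a_0,\dots,a_j,b_0,\dots,b_j$, all of size $(1-\eps)/2$. There is one contention point for each edge $a_ib_i$, $a_{i-1}a_i$ and $b_{i-1}b_i$ of the ladder graph, shared by the two corresponding routes. The three stages are the edges $a_ib_i$, the other edges with $i$ odd, and the other edges with $i$ even. Modulo $1$, all travel times are zero except $\lambda(b_i,b_{i-1}b_i)=q^{-i}$.

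The ladder is bipartite. Cut the period into $q^j$ equal slots. Let one side of the bipartition emit within the first half of each slot, and the other side within the second half. This gives a fragmented assignment.

Consider now any fragmented assignment, with the distance $|X\sd Y|$ between sets. If two disjoint sets have length $(1-\eps)/2$, each is at distance $\eps$ from the complement of the other. Following the two sides of the $i$th square of the ladder, both $A_{b_i}$ and $A_{b_i}+q^{-i}$ are within $2\eps$ of $A_{a_{i-1}}$. Moreover $X=A_{a_0}$ is within $(i-1)\eps$ of $A_{a_{i-1}}$ or of its complement. Hence
\[
|X\sd(X+q^{-i})|\leq4\eps+2(i-1)\eps\leq n\eps\qquad(1\leq i\leq j).
\]
Writing a multiple $t$ of $q^{-j}$ in base $q$, we obtain $|X\sd(X+t)|\leq jqn\eps\leq1/4$. Every $t$ is within $q^{-j}/2$ of such a multiple. So if $X$ has $N$ fragments, $|X\sd(X+t)|\leq1/4+Nq^{-j}$ for all $t$. The mean of the left-hand side is $2|X|(1-|X|)\geq3/8$, and thus $N\geq q^j/8$.
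\end{proof}

\section{Fragmented Assignments of Two-Stage Networks}\label{sec:main}

\begin{theorem}\label{th:main}
Let $0<\eps<1$. Every two-stage network with $n$ routes and load at most $1-\eps$ has a fragmented assignment with fewer than $200\nu n^2/\eps$ fragments.
\end{theorem}

Let us give the idea on a star. Start from any almost full schedule and let a fixed route take over the idle times, evicting whatever it collides with. The idle times move but remain small. After $O(1/\eps)$ such steps the route fills the period. Left alone, the idle times break into more and more intervals, so we merge them between two steps by sliding the ends of the fragments. Both operations can be applied to a continuous family of schedules. This yields an $n$-dimensional family with few fragments, and one of its members has the required sizes.

In this section $P=1$ and $h=\eps/4$. There are at most $2n$ contention points.

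\subsection{Spaces of Partial Assignments}

Let $\Omega$ be the disjoint union of $n$ copies $\Omega_r$ of the time circle, one for each route. The \textbf{ends} of a point $x\in\Omega_r$ are the pairs $(u,\,x+\lambda(r,u)\bmod1)$ with $u\in r$. A point has one or two ends. We view the period of each contention point as the interval $[0,1)$. Cutting $\Omega$ at the points that have an end of the form $(u,0)$ leaves at most $2n$ \textbf{segments}. On each segment, the map to each of its contention points is a translation between real intervals.

A \textbf{partial assignment} is a finite union $A\subseteq\Omega$ of half-open intervals in which no two points share an end. In other words, the sets $A_r=A\cap\Omega_r$ are collision-free. A \textbf{piece} of $A$ is a maximal interval of $A$ inside a segment. The ends of the points of $A$ are \textbf{busy} and all other pairs $(u,t)$ are \textbf{idle}. A \textbf{gap} is a maximal idle interval in the period $[0,1)$ of a contention point. Partial assignments form a metric space for the distance $|A\sd A'|$.

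The vectors of sizes of load at most one form the $n$-dimensional polytope
\[
Q=\Bigl\{x\in\mathbb R^n:\ x_r\geq0\text{ for all }r,\quad \sum_{r\ni u}x_r\leq1\text{ for all }u\Bigr\}.
\]
Since there are two stages, its constraint matrix is totally unimodular~\cite[Chapter 19]{Sch}. Its vertices are thus the indicator vectors of the sets of routes no two of which share a contention point.

Let $F$ be a nonempty face of $Q$. Let $Z_F$ be the set of routes $r$ such that $x_r=0$ on $F$. Let $U_F$ be the set of contention points whose inequality is tight on $F$. These equalities define $F$ inside $Q$. Among the sets of routes that are vertices of $F$, fix one of largest cardinality, $M_F$. It avoids $Z_F$, and each point of $U_F$ belongs to exactly one of its routes. By maximality, every route outside $Z_F\cup M_F$ shares a contention point with a route of $M_F$. The set $\Omega_F=\bigcup_{r\in M_F}\Omega_r$ is a partial assignment of length at most $\nu$, with at most $2n$ pieces.

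\begin{definition}
The space $K_F(N,a)$ consists of the partial assignments $A$ such that:
\begin{itemize}
\item $A$ has at most $N$ pieces, and $A_r=\emptyset$ for all $r\in Z_F$;
\item the total idle time of the contention points of $U_F$ is at most $2h$;
\item $|A\cap\Omega_F|\geq a$.
\end{itemize}
We write $K_F(N)$ for $K_F(N,0)$.
\end{definition}

If $F'$ is a face of $F$, then $K_{F'}(N)\subseteq K_F(N)$.

\subsection{Compaction of a Family}

We use a standard fact of topology, which is the main step of cellular approximation~\cite[Section 4.1]{Hatcher}. Suppose that $Y'$ is obtained from a space $Y$ by attaching a ball of dimension $d$ along its boundary. Then every continuous map from a sphere of dimension less than $d$ to $Y'$ is homotopic to a map into $Y$. Indeed, the map can be perturbed to miss an interior point of the ball, and then pushed away from that point.

\begin{lemma}\label{lem:compact}
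Every continuous map from a sphere of dimension less than $n$ to $K=K_F(N,a)$ is homotopic, in $K$, to a map whose values have at most $8n$ gaps.
\end{lemma}

\begin{proof}
We first divide $K$ into cells. The \emph{pattern} of a partial assignment records the number of pieces in each segment and, for each contention point, the order in which the pieces use it. There are finitely many patterns. For a pattern with $p$ pieces, take their $2p$ endpoints as variables. Let $\Pi\subseteq\mathbb R^{2p}$ be the polytope defined by the following weak inequalities.
\begin{itemize}
\item[(a)] Each piece has nonnegative length, and stops no later than the next piece of its segment starts.
\item[(b)] The first and last endpoints in each segment stay within that segment.
\item[(c)] At each contention point, each piece stops no later than the next one starts.
\item[(d)] The bounds on the idle time of $U_F$ and on $|A\cap\Omega_F|$ hold. Both quantities are affine in the variables.
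\end{itemize}
Each $z\in\Pi$ describes an element $\chi(z)$ of $K$, and $\chi$ is continuous. If all inequalities (a) are strict, then $\chi(z)$ has the given pattern and $z$ is its vector of endpoints. Otherwise $\chi(z)$ has fewer than $p$ pieces.

A \emph{cell} is the image by $\chi$ of the relative interior of a face of some $\Pi$, provided that the inequalities (a) are strict there. The cells partition $K$, and $\chi$ is injective on each such relative interior. It maps the boundary of the face into cells that have fewer pieces, or as many pieces and a smaller dimension. The number of gaps is constant on a cell, because it is determined by the tight inequalities of types (b) and (c).

We now bound from below the dimension of a cell with $p$ pieces and $\gamma$ gaps. At most $4n+2$ inequalities of types (b) and (d) are tight. Consider a contention point used by $p_u$ pieces and having $\gamma_u$ gaps. At most two of these gaps do not separate consecutive pieces, so at most $p_u+1-\gamma_u$ of its inequalities (c) are tight. This also holds when $p_u=0$. Each piece uses at most \emph{two} contention points, hence $\sum_up_u\leq2p$. The dimension of the cell is therefore at least
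\[
2p-(4n+2)-(2p+2n-\gamma)=\gamma-6n-2 .
\]
When $\gamma>8n$, this is at least $n$.

Let $K_0$ be the set of elements of $K$ with at most $8n$ gaps. The space $K$ is compact, as a finite union of images of polytopes. The set $K_0$ is closed in $K$, since a limit of unions of at most $8n$ intervals is again such a union. List the cells outside $K_0$ as $e_1,\dots,e_m$, by increasing number of pieces and then by increasing dimension. Let $K_i=K_{i-1}\cup e_i$.

The boundary of the face defining $e_i$ is mapped into $K_{i-1}$. By induction each $K_i$ is compact. Attaching that face to $K_{i-1}$ along its boundary gives a compact space with a continuous bijection onto $K_i$, which is thus a homeomorphism. So $K_i$ is obtained from $K_{i-1}$ by attaching a ball of dimension at least $n$. We apply the fact above for $i=m,\dots,1$.
\end{proof}

\subsection{Insertion of Routes}

\begin{lemma}\label{lem:insert}
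To each $A\in K_F(N,a)$ with at most $8n$ gaps and each $t\in[0,h]$, one can associate $A^t\in K_F(N+36n,a)$, continuously in $(A,t)$, so that $A^0=A$ and
\[
|A^h\cap\Omega_F|\geq\min(a+h,|\Omega_F|).
\]
\end{lemma}

\begin{proof}
Order $\Omega_F$ by laying its segments one after the other. For $B\subseteq\Omega_F$, let $B[t]$ be the initial part of $B$ of length $\min(t,|B|)$, which is empty when $t\leq0$. Let $B_1$ be the set of points of $\Omega_F$ that have an idle end at a contention point of $U_F$. It is disjoint from $A$. Let $B_2=\Omega_F\setminus(A\cup B_1)$. We insert points of $B_1$ first, then points of $B_2$:
\[
S=B_1[t]\cup B_2\bigl[t-|B_1|\bigr],\qquad
A^t=S\cup\{x\in A:\ x\text{ shares no end with a point of }S\}.
\]
Distinct points of $\Omega_F$ share no end. Hence $A^t$ is a partial assignment and no point of $A\cap\Omega_F$ is removed. This gives $|A^t\cap\Omega_F|=\min(|A\cap\Omega_F|+t,|\Omega_F|)$. No route of $Z_F$ is used.

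\emph{Continuity.} We have $|B[t]\sd B'[t']|\leq2|B\sd B'|+|t-t'|$. The rest of the construction consists of Boolean operations and of images and preimages under fixed translations, which are all continuous.

\emph{Idle time.} A removed point has an end that is now used by $S$, so it frees at most one end. Suppose that $t\leq|B_1|$. Each point of $S$ then has an idle end in $U_F$ and at most one busy end. We fill at least $|S|$ of idle time in $U_F$ and remove a length of at most $|S|$, so the idle time of $U_F$ does not increase. Suppose now that $t>|B_1|$. Every contention point of $U_F$ belongs to a route of $M_F$, so all the former idle time of $U_F$ is filled by $B_1$. The removed points have total length at most $2|S|\leq2h$, which bounds the new idle time.

\emph{Number of pieces.} If $t\leq|B_1|$, let $S'=S$. Otherwise let $S'=B_1\cup I$, where $I$ is an initial part of $\Omega_F$ such that $B_2\cap I=B_2\cap S$. We have $S\subseteq S'\subseteq S\cup A$, so using $S'$ instead of $S$ does not change $A^t$.

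Each gap in $U_F$ is the image of one arc of $\Omega_F$. Thus $B_1$ has at most $8n$ connected components, and consists of at most $10n$ intervals once $\Omega$ is cut into segments. The set $I$ consists of at most $2n$ intervals. So $S'$ consists of at most $12n$ intervals, and its ends form at most $24n$ intervals. Removing the points that have an end in one given interval splits at most one piece into two. The removals therefore add at most $24n$ pieces, and inserting $S'$ adds at most $12n$.
\end{proof}

\subsection{Reaching the Prescribed Sizes}

\begin{proposition}\label{prop:family}
There are an integer $N<200\nu n^2/\eps$ and a continuous map $f:Q\to K_Q(N)$ such that $f(F)\subseteq K_F(N)$ for every nonempty face $F$ of $Q$.
\end{proposition}

\begin{proof}
Let $T=\lceil\nu/h\rceil\leq5\nu/\eps$ and $N_d=2n+36nTd$. We define $f$ by induction on the dimension of the faces, so that a face $F$ of dimension $d$ is mapped into $K_F(N_d)$. A vertex $F$ is mapped to $\Omega_F$.

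Let $F$ have dimension $d\geq1$. Its boundary is a sphere of dimension $d-1<n$. The map $f$ is already defined on it, with values in $K_F(N_{d-1})$. Deform this map by Lemma~\ref{lem:compact} and then by Lemma~\ref{lem:insert}, and do so $T$ times. After $i$ rounds, its values lie in
\[
K_F\bigl(N_{d-1}+36ni,\ \min(ih,|\Omega_F|)\bigr).
\]
The whole deformation takes place in $K_F(N_d)$.

After $T$ rounds every value contains $\Omega_F$, so the contention points of the routes of $M_F$ are always busy. Any other route is in $Z_F$ or goes through one of these points. Every value is thus equal to $\Omega_F$. The map on the boundary of $F$ is homotopic to a constant in $K_F(N_d)$, and therefore extends to $F$. We take $N=N_n\leq182\nu n^2/\eps$.
\end{proof}

We keep this value of $N$. The next lemma allows the amount of data carried by a route to differ slightly from $|A_r|$, which we need in Section~\ref{sec:pazl}.

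\begin{lemma}\label{lem:hit}
Assume that the load is at most $1-\eps$. For each route $r$, let $m_r:K_Q(N)\to\mathbb R$ be continuous, with $m_r(A)=0$ whenever $A_r=\emptyset$. Assume that
\[
\sum_{r\ni u}\bigl(|A_r|-m_r(A)\bigr)<\eps/2
\]
for all $A\in K_Q(N)$ and all contention points $u$. Then some $A\in K_Q(N)$ satisfies $m_r(A)=\tau_r$ for all $r$.
\end{lemma}

\begin{proof}
Define $g:Q\to\mathbb R^n$ by $g_r(x)=m_r(f(x))$. The vector $y=(\tau_r)_r$ is in the interior of $Q$. Let $x$ be on the boundary $\partial Q$. One possibility is that $x_r=0$ for some $r$, and then $g_r(x)=0<y_r$. The other is that $\sum_{r\ni u}x_r=1$ for some $u$, and then
\[
\sum_{r\ni u}g_r(x)>1-2h-\eps/2=1-\eps\geq\sum_{r\ni u}y_r .
\]
In both cases the line segment from $x$ to $g(x)$ avoids $y$.

The restriction of $g$ to $\partial Q$ is thus homotopic to the inclusion of $\partial Q$ in $\mathbb R^n\setminus\{y\}$. This inclusion is not homotopic to a constant, since a sphere is not contractible. If $g$ avoided $y$ on the convex set $Q$, its restriction would be homotopic to a constant. Hence $g(x)=y$ for some $x$, and we take $A=f(x)$.
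\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:hit} with $m_r(A)=|A_r|$. The number of fragments is at most the number of pieces.
\end{proof}

\section{Solving \texttt{PAZL} on Stars with Few Delays}\label{sec:pazl}

The routes that have almost the same delay can be merged into one route with a large datagram. We fragment that datagram and fill its fragments with the original ones. Some space is lost in each fragment, so we first account for a fixed cost per fragment.

\subsection{Fragments with Headers}\label{sec:headers}

\begin{theorem}\label{th:headers}
Let $\beta>0$. Every two-stage network with $n$ routes and load at most $1-20n\sqrt{\nu\beta/P}$ has a collision-free family $(B_r)$ such that $|B_r|\geq\tau_r+\beta N_r$ for all $r$, where $N_r$ is the number of fragments of $B_r$.
\end{theorem}

\begin{proof}
Take $P=1$ and $\eps=20n\sqrt{\nu\beta}$, so that $\beta N<\eps/2$. The number of fragments is not a continuous function of a set, so we regularize it. Let $b(B)$ be half the number of boundary points of $B$. It is the number of fragments of $B$, unless $B$ is the whole circle. Define
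\[
E(X,B)=|B\cap X|-|B\setminus X|-\beta\,b(B),\qquad m_r(A)=\max_BE(A_r,B).
\]
Since $E(X,\emptyset)=0$, only the sets with $b(B)\leq1/\beta$ matter. They form a compact space on which $E(X,\cdot)$ is upper semicontinuous. So the maximum is attained, and some maximizer has least length.

The function $m_r$ is continuous, because $|E(X,B)-E(X',B)|\leq2|X\sd X'|$. It vanishes when $A_r=\emptyset$. Taking $B=A_r$ gives $|A_r|-m_r(A)\leq\beta b(A_r)$, and $\sum_rb(A_r)\leq N$. By Lemma~\ref{lem:hit}, there is a partial assignment $A$ with $m_r(A)=\tau_r$ for all $r$.

Let $B_r$ be a maximizer of $E(A_r,\cdot)$ of least length. Then $|B_r|-\beta b(B_r)\geq\tau_r$, which is the required inequality unless $B_r$ is the whole circle. In that case it holds because $\tau_r\leq1-\eps\leq1-\beta$.

It remains to exclude collisions. Consider two routes through a contention point, and translate their sets to the times of that point. We obtain disjoint sets $X,X'$ and, since $E$ is invariant under translation, maximizers $B,B'$ of least length for them. The indicators of $B\setminus B'$ and $B'\setminus B$ are the positive and negative parts of $\one_B-\one_{B'}$. Comparing total variations,
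\[
b(B\setminus B')+b(B'\setminus B)\leq b(B)+b(B').
\]
Moreover $(2\cdot\one_X-1)+(2\cdot\one_{X'}-1)\leq0$ everywhere, and in particular on $B\cap B'$. Together these give
\[
E(X,B\setminus B')+E(X',B'\setminus B)\geq E(X,B)+E(X',B').
\]
So $B\setminus B'$ is also a maximizer for $X$. By the choice of $B$, we have $B\cap B'=\emptyset$.
\end{proof}

On the star of Proposition~\ref{prop:two}, with both sizes equal to $(1-\eps)P/2$, the headers take a time at least $\beta/(8\eps)$, which must not exceed $\eps P$. The dependence on $\beta/P$ in Theorem~\ref{th:headers} is therefore optimal.

\subsection{The Square-Root Law}

\begin{theorem}\label{th:pazl}
Consider an instance of \pazl on a star. Assume that all sizes are at most $\tau$, and that the delays modulo $P$ can be covered by $k$ closed arcs of length $\tau$. If the load is at most $1-30k\sqrt{\tau/P}$, then the instance has a solution. In particular, with $n$ routes it has a solution whenever $P\geq(\sqrt n+30k)^2\tau$.
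\end{theorem}

\begin{proof}
Partition the routes into at most $k$ nonempty groups, so that in group $j$ we have $d_r\equiv\delta_j+e_r\pmod P$ with $0\leq e_r\leq\tau$. Replace group $j$ by one route of delay $\delta_j$, whose size $\sigma_j$ is the total size of the group. Since $20\sqrt2<30$, Theorem~\ref{th:headers} applies with $\beta=2\tau$ and $\nu=1$. It gives collision-free sets $B_j$ whose fragments $I$ satisfy $\sum_I(|I|-2\tau)\geq\sigma_j$. If $B_j$ is the whole circle, we cut it anywhere to obtain one arc.

We fill the fragments of $B_j$ by the Shortest-Longest policy of~\cite{BGS}. Sort the routes of the group by nondecreasing $e_r$. In a fragment $I$, place the next datagrams back to back from the start of $I$, as long as their total size is at most $|I|-\tau$. Then move to the next fragment. We leave a fragment $I$ only when it holds at least $|I|-2\tau$, so all datagrams of the group are placed.

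There is no collision in $c_1$. In $c_2$, the datagrams placed in $I$ are shifted by the nondecreasing amounts $\delta_j+e_r$. They remain disjoint and stay inside $I+\delta_j$. These arcs are pairwise disjoint, so there is no collision in $c_2$.

The offsets obtained are real. At a contention point, the absence of a collision between $r$ and $r'$ means that $o_r-o_{r'}$ lies in a union of closed intervals with integer endpoints. This remains true when all offsets are rounded down, which gives a solution of \pazl.

Finally, let $m=P/\tau$. If $\sqrt m\geq\sqrt n+30k$, then $m-30k\sqrt m\geq n$, and the load is at most $n/m\leq1-30k/\sqrt m$.
\end{proof}

Fix $k\geq2$, and consider stars with $n$ routes of a common size $\tau\geq2$ and at most $k$ distinct delays. By Theorems~\ref{th:sqrt} and~\ref{th:pazl}, the idle time per period that guarantees a solution of \pazl is $\Theta(\sqrt n\,\tau)$. Equivalently, the load up to which a solution is guaranteed is $1-\Theta(1/\sqrt n)$.

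\section{Conclusion}

On two-stage networks, fragmentation removes the need for buffers at every load $1-\eps$, for all sizes and travel times. The number of fragments is polynomial in the number of routes and linear in $1/\eps$, and the linear dependence cannot be improved. With three stages, exponentially many fragments can be necessary. For stars with a bounded number of distinct delays, the same method gives the order of the capacity lost by refusing both buffers and fragments.

Three questions remain open. The first is the dependence on the number of routes: for stars, the worst-case number of fragments lies between $\Omega(n+1/\eps)$ and $O(n^2/\eps)$. Relatedly, Theorem~\ref{th:pazl} gives loads close to one only when $k=o(\sqrt n)$, and we do not know whether an idle time $O(\sqrt n\,\tau)$ suffices for arbitrary delays. The second is algorithmic. An assignment as in Theorem~\ref{th:main} can be found by solving one linear program per pattern, but we know no method polynomial in $n$ and $1/\eps$ that achieves this bound. The third concerns networks with at most two contention points per route that do not have two stages. The dimension count of Lemma~\ref{lem:compact} still applies to them, but the polytope $Q$ has fractional vertices.

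\end{document}
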